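\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Dev}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\og}{\omega_{\mathrm{gen}}}
\newcommand{\ol}{\omega_{\mathrm{lin}}}

\begin{document}
\title{Lower Bounds and Sharp Uniform Convergence of Gradients for Nonconvex Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
\begin{abstract}
The learning rates of Li and Liu for nonconvex pairwise learning rest on one estimate: within distance $r$ of the optimum, the gradient error of a $\beta$-smooth loss varies by $\tilde{\mathcal O}(\beta r\sqrt{d/n})$, for $n$ examples and $d$ parameters. We determine how far this estimate can be improved for losses with bounded gradients, by proving lower and upper bounds that match up to logarithms. The answer depends on the smoothness $L\le\beta$ that remains after averaging over one member of a pair. When all pairs are used, $\beta r$ can be replaced by $\max\{Lr,1/n\}$. For linear scores, as in ranking and metric learning, the dimension disappears as well, and the worst case over $d$ and $\beta$ has order $Lr/\sqrt n+(Lr/n)^{2/3}$. For disjoint pairs the latter order is $(L^2r^2/n)^{1/3}$, so the standard reduction to independent pairs loses a polynomial factor. Under gradient dominance with parameter $\mu$, the fast rate of the empirical risk minimizer starts at $n=\tilde\Theta(L^2d/\mu^2)$. With no gradient noise at the optimum and no bound on $\beta$, its worst-case excess risk then has order $n^{-4}$ on all pairs and $n^{-2}$ on disjoint pairs.
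\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{I}{n} ranking, AUC maximization and metric learning, a model is judged on pairs of examples. A sample of size $n$ supplies about $n^2/2$ training pairs, but these pairs overlap. A generalization analysis has to decide how much they are worth.

For nonconvex losses, Li and Liu \cite{LL} analyze the uniform convergence of gradients. Their Theorem 1 controls the error $\nabla F_S-\nabla F$ between the empirical and population gradients near the optimum $w^*$. For a $\beta$-smooth loss and $n\ge d$, this error changes by at most $\tilde{\mathcal O}(\beta\max\{r,1/n\}\sqrt{d/n})$ within distance $r$ of $w^*$. Their rates for the empirical risk minimizer (ERM), gradient descent (GD) and stochastic gradient descent (SGD) all derive from this estimate. In particular, their $\mathcal O(1/n^2)$ rate under gradient dominance holds once $n\gtrsim\beta^2d/\mu^2$.

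Three questions remain. First, there is no lower bound, so it is not known which factors in the estimate are needed. Second, $\beta$ is very large for a smoothed hinge or ramp loss, and $d$ can exceed $n$, so it matters whether they can be removed. Third, the overlap is handled by passing to $\lfloor n/2\rfloor$ disjoint pairs. Such an argument cannot detect any benefit from the other pairs, and its cost is unknown.

We answer these questions up to logarithmic factors.
\begin{itemize}
\item We prove lower bounds on the localized gradient error for every fixed set of $m$ training pairs, both for general losses and for linear scores. They involve an \emph{anchored smoothness} $L$, measured by fixing one example and averaging over the other. One can always take $L=\beta$, but $L$ stays bounded for hinge-like losses when the scores have a bounded density.
\item We prove matching upper bounds whenever the pairs are spread evenly over the sample. For linear scores and all pairs, the rate is $n^{-1/2}$ with no dependence on $d$ or $\beta$. For disjoint pairs it is $n^{-1/3}$. It is also no better than $n^{-1/3}$ if smoothness is averaged over both examples.
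\item We deduce sharp learning rates for ERM. Under gradient dominance, the threshold $\beta^2d/\mu^2$ of \cite{LL} falls to $L^2d/\mu^2$, which is necessary. For linear scores, $L^2/\mu^2$ samples suffice.
\end{itemize}
Section \ref{sec:rel} discusses earlier work. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:con} concludes. The Appendix contains a comparison table and the concentration inequality behind the upper bounds.

\section{Related Work}\label{sec:rel}
We group earlier work by method.

Algorithmic stability gives dimension-free bounds for pairwise learning, mostly under convexity \cite{LLK,LLY}. For nonconvex and nonsmooth pointwise problems it applies to particular algorithms \cite{Lei}, and recent work treats gradient dominance \cite{NN}. These bounds concern the output of a stable algorithm, whereas ours hold at all parameters simultaneously.

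Uniform convergence of gradients was studied for pointwise losses in \cite{MBM,FSS} and localized in \cite{XZ}. The pairwise versions are \cite{LLY,LL}. Foster, Sekhari and Sridharan \cite{FSS} remove the dimension for smooth linear models, with constants that grow with the smoothness. For a single ReLU they show that a dimension-free bound is impossible in general and possible under a margin condition. Pointwise bounds transfer to pairs through Hoeffding's reduction to disjoint pairs \cite{Hoe}, which is also used in recent work on nonsmooth rank regression \cite{CFTZ}. Theorem \ref{t1} limits what this reduction can prove.

The observation that averaging over one example smooths a pairwise objective is due to Sherman \cite{She}. Cl\'emen\c con, Lugosi and Vayatis \cite{CLV} use the variance of the same average to obtain fast ranking rates. The closest quantitative results are the maximal inequalities for $U$-processes in \cite{FHLZ,CK}; see also \cite{MY}. Their bounds for discontinuous kernels go through VC-type complexity, and \cite{FHLZ} requires VC dimension $o(n)$. We know of no earlier $n^{-1/2}$ gradient bound that is free of both dimension and smoothness. For subsets of pairs, \cite{CCB,DCL} show that $\mathcal O(n)$ pairs preserve the $n^{-1/2}$ rate at fixed complexity, and \cite{Ke} proves concentration on arbitrary graphs by splitting them into matchings.

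Our proofs borrow several ideas. The lower bounds use a packing as in Feldman \cite{Fel}, and unseen coordinates with a small regularizer as in \cite{SSSS}. The upper bound uses Gaussian perturbations \cite{LST}, chaining with a change of measure \cite{AB}, and the adaptive truncation of Ossiander \cite{Oss}. We truncate whole examples according to their degree in a random graph, in the spirit of the deletion method \cite{JR}.

\section{Main Results}\label{sec:main}
\subsection{Preliminaries}
Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $P$ on $\mathcal Z$. We consider losses
\[
f(w;z,z')=f_0(w;z,z')+\Omega(w),\qquad w\in\R^d,
\]
where both terms are continuously differentiable in $w$, and $f_0$ is measurable and symmetric in $(z,z')$. Neither term need be convex. Write $g_w(z,z')=\nabla f_0(w;z,z')$ and $F(w)=\E f(w;z,z')$. Let $w^*$ minimize $F$ over $\W\subseteq\R^d$, with $\nabla F(w^*)=0$, and put $\sigma_*^2=\E\|\nabla f(w^*;z,z')\|^2$.

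A \emph{design} is a simple graph $E$ on $[n]$ with $m\ge1$ edges, chosen independently of $S$. Its empirical risk is
\[
F_E(w)=\frac1m\sum_{\{i,j\}\in E}f(w;z_i,z_j).
\]
The complete design gives the risk $F_S$ of \cite{LL}. A matching with $m=\lfloor n/2\rfloor$ gives disjoint pairs. Both are \emph{balanced}, meaning that the maximum degree $\Delta$ is at most $4m/n$. The quantity bounded in Theorem 1 of \cite{LL} is
\[
\Dev_E(r)=\sup_{w\in\W,\ \|w-w^*\|\le r}\big\|(\nabla F_E-\nabla F)(w)-(\nabla F_E-\nabla F)(w^*)\big\|.
\]
The letters $c,C$ denote positive absolute constants, and $\Lambda=\log(en/\delta)$ for $\delta\in(0,1)$.

The two examples of \cite{LL} take the following form, with $\|x\|\le1/2$ and $|\ell'|\le1$.
\begin{itemize}
\item \textbf{Ranking.} Here $z=(t,x,y)$ and $f_0=\ell\big(\mathrm{sign}(y-y')(t-t'+\langle w,x-x'\rangle)\big)$. The optional feature $t$ has its coefficient fixed to one, as is usual for rank estimators \cite{She}.
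\item \textbf{Metric learning.} Here $y=\pm1$ and $f_0=\ell\big(yy'(1-\langle w,(x-x')(x-x')^T\rangle)\big)$.
\end{itemize}

\subsection{Uniform Convergence of Gradients}
\begin{assumption}\label{a1}
For all $w,z,z'$ we have $\|g_w(z,z')\|\le1$, and $w\mapsto g_w(z,z')$ is $\beta$-Lipschitz. The value $\beta=\infty$ is allowed.
\end{assumption}
\begin{assumption}[Anchored smoothness]\label{a2}
Let $o_{w,\tau}(z,z')$ be the diameter of $\{g_v(z,z'):\|v-w\|\le\tau\}$. There is a finite $L\in(0,\beta]$ such that
\[
\E_{z'}\,o_{w,\tau}(z,z')\le2L\tau\qquad\text{for all }z\in\mathcal Z,\ w\in\W,\ \tau>0.
\]
\end{assumption}
\begin{assumption}[Linear scores]\label{a3}
The function $f_0(w;z,z')$ depends on $w$ only through $\langle w,\phi(z,z')\rangle$, for a measurable unit vector $\phi(z,z')$.
\end{assumption}
\begin{remark}
For finite $\beta$, Assumption \ref{a2} holds with $L=\beta$, so it only introduces a finer parameter. Both examples satisfy Assumption \ref{a3}. Suppose that $\ell'$ has total variation $V$ and that the ranking score $t+\langle w,x\rangle$ has density at most $B$ for each $w\in\W$. The variation of $\ell'$ on $[s-\tau,s+\tau]$ integrates over $s$ to $2\tau V$. Allowing for both signs of $y-y'$, we may take $L=\min\{\beta,2BV\}$, however sharply $\ell$ bends. The same holds in metric learning if the learned distance from each fixed $x$ to a random $x'$ has density at most $B$.
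\end{remark}

Throughout, put $h=Lr$ and $Q=\min\{\beta r,\sqrt d,(mh)^{1/3}\}$. The two rates are
\[
\og(r)=\max\Big\{h\sqrt{\frac dn},\ \sqrt{\frac{dh\min\{1,\beta r\}}m}\Big\},\qquad
\ol(r)=\max\Big\{\frac h{\sqrt n},\ \sqrt{\frac{hQ}m}\Big\}.
\]
The instances in our lower bounds depend on the stated parameters, including $n$. Each has $\W=\R^d$, a finite smoothness constant and a strongly convex population risk.

\begin{theorem}\label{t1}
Let $E$ be any design, and fix $L\le\beta$.

(a) If $d\le n$ and $d/m\le Lr\le1$, there is an instance satisfying Assumptions \ref{a1} and \ref{a2} for which $\Dev_E(r)\ge c\,\og(r)$ with probability at least $c$.

(b) If $d\ge2$ and $1/m\le Lr\le1$, there is a ranking instance satisfying Assumptions \ref{a1}--\ref{a3} for which $\Dev_E(r)\ge c\,\ol(r)$ with probability at least $c$.
\end{theorem}

\begin{theorem}\label{t2}
Let $E$ be balanced and suppose Assumptions \ref{a1} and \ref{a2} hold. Each statement below holds with probability at least $1-\delta$.

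(a) If $d\le n$, then $\Dev_E(r)\le C\Lambda^4\og(r)$ for all $r\ge d/(Lm)$.

(b) Under Assumption \ref{a3}, for any $d$, we have $\Dev_E(r)\le C\Lambda^4\ol(r)$ for all $r\ge1/(Lm)$.
\end{theorem}

\begin{remark}
With $L=\beta$, Theorem \ref{t1}(a) shows that the order $\beta r\sqrt{d/n}$ of \cite{LL} cannot be improved in terms of $\beta$ alone. When $L\ll\beta$ it is far from sharp. On the complete design,
\[
\og(r)\le2\max\{Lr,1/n\}\sqrt{d/n},\qquad \sup_{d,\beta}\ol(r)\asymp Lr/\sqrt n+(Lr/n)^{2/3}.
\]
Theorem 1 of \cite{LL} is stated with a sub-exponential constant $\gamma$ in place of $\beta$, but this does not close the gap. In our ranking instance the gradient has a difference quotient of order $\beta$ with probability of order $L/\beta$, which forces $\gamma\ge c\beta/\log(e\beta/L)$.
\end{remark}
\begin{remark}
The proof in \cite{LL} uses only the moment generating function of an average over disjoint pairs, so it applies equally to a matching. For a matching and $Lr\le1$, we have $\sup_{d,\beta}\ol(r)\asymp(L^2r^2/n)^{1/3}$. Also $\og(r)\asymp\sqrt{L\beta}\,r\sqrt{d/n}$ when $r\le1/\beta$. By Theorem \ref{t1}, no argument that applies to disjoint pairs can give either bound of the previous remark.
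\end{remark}

The next theorem shows that the gain from overlapping pairs requires control of every anchor $z$.
\begin{theorem}\label{t3}
Weaken Assumption \ref{a2} to $\E_{z,z'}\,o_{w,\tau}(z,z')\le2L\tau$. Then Theorem \ref{t1} holds for the complete design with $m$ replaced by $n$, both in the conditions and in the rates.
\end{theorem}

We now add the gradient dominance, or Polyak--{\L}ojasiewicz (PL), condition.
\begin{assumption}\label{a4}
There is $\mu\in(0,L]$ such that, for all $w\in\W$,
\[
F(w)-F(w^*)\le\frac1{2\mu}\|\nabla F(w)\|^2\quad\text{and}\quad\mu\|w-w^*\|\le\|\nabla F(w)\|.
\]
\end{assumption}
The second inequality is also used in \cite{LL}. It follows from the first when $\W=\R^d$ and the minimizer is unique \cite{KNS}. Write $\kappa=L/\mu$.

\begin{theorem}\label{t4}
Let $E$ be balanced and suppose Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Consider either of two cases:

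(a) $n\ge C\Lambda^8\kappa^2d$, and $\rho=\Lambda^8\kappa d/m$;

(b) Assumption \ref{a3} holds, $n\ge C\Lambda^8\kappa^2$, and $\rho=\Lambda^{12}\kappa^2/m$.

\noindent Then with probability at least $1-\delta$, for all $w\in\W$,
\begin{equation}\label{e:pl}
\|\nabla F(w)\|\le2\|\nabla F_E(w)\|+2\|\nabla F_E(w^*)\|+C\rho.
\end{equation}
\end{theorem}

Both thresholds and both values of $\rho$ are optimal up to logarithms. Theorem \ref{t7} shows this in case (a), and the following theorem shows it in case (b).
\begin{theorem}\label{t5}
Let $E$ be any design and $\kappa\ge512$. For some $d$ and $\beta$ there is an instance satisfying Assumptions \ref{a1}--\ref{a4}, with $\sigma_*=0$, such that with probability at least $7/8$ some $w$ satisfies
\[
\|\nabla F(w)\|\ge2\|\nabla F_E(w)\|+c\min\{1,\kappa^2/m\}.
\]
If $n\le c\kappa^2$, the minimum can be replaced by $1$.
\end{theorem}

\subsection{Empirical Risk Minimizer}
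We begin without the PL condition. A stationary point $\hat w\in\W$ of $F_E$ within distance $r$ of $w^*$ satisfies
\[
\|\nabla F(\hat w)\|\le\|\nabla F_E(w^*)\|+\Dev_E(r),
\]
so Theorem \ref{t2} gives a learning rate. Global minimizers can be as bad as this rate allows.

\begin{theorem}\label{t6}
Let $E$ be any design.

(a) Under the conditions of Theorem \ref{t1}(a), there is an instance satisfying Assumptions \ref{a1} and \ref{a2}, with $\sigma_*=0$, such that with probability at least $c$ every minimizer $\hat w$ of $F_E$ has $\|\hat w-w^*\|\le r$ and $\|\nabla F(\hat w)\|\ge c\,\og(r)$.

(b) Let $1/m\le Lr\le1$. For some $d\le Cn$ and some $\beta$, there is an instance satisfying Assumptions \ref{a1}--\ref{a3}, with $\sigma_*$ as small as desired, such that $F_E$ has a unique minimizer $\hat w$ and $\|\hat w-w^*\|\le r$. With probability at least $7/8$,
\[
\|\nabla F(\hat w)\|\ge c\max\big\{Lr/\sqrt n,\ (L^2r^2/m)^{1/3}\big\}.
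\]
\end{theorem}

\begin{theorem}\label{t7}
(a) In either case of Theorem \ref{t4}, with probability at least $1-\delta$, every stationary point $\hat w\in\W$ of $F_E$ satisfies
\[
F(\hat w)-F(w^*)\le\frac C\mu\big(\|\nabla F_E(w^*)\|^2+\rho^2\big).
\]

(b) Let $E$ be any design, $d\ge1$ and $\kappa\ge C$. For some $\beta$ there is an instance satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a4}, with $\sigma_*=0$, such that with probability at least $c$ every minimizer $\hat w$ of $F_E$ satisfies
\[
F(\hat w)-F(w^*)\ge\frac c\mu\min\Big\{\frac1\kappa,\frac{\kappa d}m\Big\}^2.
\]
If $n\le c\kappa^2d$, the minimum can be replaced by $1/\kappa$.
\end{theorem}

\begin{remark}
On the complete design, the vector Bernstein inequality used in \cite{LL} bounds $\|\nabla F_S(w^*)\|^2$ by $C(\sigma_*^2\log(2/\delta)/n+\log^2(2/\delta)/n^2)$. Theorem \ref{t7}(a) thus gives the rate in Theorem 5 of \cite{LL} from $\tilde{\mathcal O}(L^2d/\mu^2)$ samples, or $\tilde{\mathcal O}(L^2/\mu^2)$ for linear scores. If $\sigma_*=0$, then $\nabla F_E(w^*)=0$ almost surely. Above the threshold of case (a), the worst excess risk over all $\beta$ is then $\tilde\Theta(\kappa^2d^2/(\mu n^4))$ on all pairs and $\tilde\Theta(\kappa^2d^2/(\mu n^2))$ on disjoint pairs.
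\end{remark}
\begin{remark}
Inequality \eqref{e:pl} is uniform in $w$, so it also converts optimization bounds for GD or SGD iterates in $\W$ into learning rates. In Theorem \ref{t6}(b), $F_E$ is smooth and strongly convex. That lower bound therefore applies to the limit of GD with a small constant step size.
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{t1}}\label{p1}
Both parts use examples $z=(y,t,k,\xi)$ with independent components. The label $y$ and the sign $\xi$ are uniform on $\{\pm1\}$, the offset $t$ is uniform on $[0,1/L]$, and the \emph{group} $k$ is uniform on $[D]$. In a pair with different labels, the subscripts $+$ and $-$ refer to its positive and negative members. Pairs with equal labels have a constant loss $f_0$, which we take to be zero.

Let $I\ni0$ be an interval of length $q/L$, where $0<q\le1$. A pair is \emph{active} if its labels differ and $t_+-t_-\in I$. This has probability at least $q/4$, and at most $q$ conditionally on either member. Given a bounded function $u\ge\frac a2\ind_I$ with $a>0$, define
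\[
Y_k=\sum_{\substack{(i,j):\ \{i,j\}\in E\\ y_i=1,\ y_j=-1,\ k_i=k}}\xi_i\,u(t_i-t_j),\qquad Z=\frac1m\sum_{k=1}^D|Y_k|.
\]
\begin{lemma}\label{l1}
If $mq\ge1/2$, then with probability at least $c$,
\[
Z\ge c\,aq\min\Big\{1,\sqrt{D/\min\{n,mq\}}\Big\}.
\]
\end{lemma}
\begin{proof}
Condition on all labels and offsets. Let $n_i$ count the active edges whose positive member is $i$, and let $M=\sum_in_i$. Let $V$ count the indices with $n_i>0$, and let $V_k$ count those in group $k$. We may suppose $M>0$.

Put $s_k=(\E_\xi Y_k^2)^{1/2}$. Khintchine's inequality gives $\E_\xi[mZ]\ge\sum_ks_k/\sqrt2$, and Minkowski's inequality gives $\E_\xi(mZ)^2\le(\sum_ks_k)^2$. By the Paley--Zygmund inequality, $mZ\ge\sum_ks_k/\sqrt8$ with probability at least $1/8$ over the signs. By Cauchy--Schwarz within each group,
\[
\sum_ks_k\ge\frac a2\sum_{i:\,n_i>0}n_iV_{k_i}^{-1/2}.
\]
Over the random groups, $\E\sum_in_iV_{k_i}\le M(1+V/D)$. With probability at least $1/2$ this sum is at most $2M(1+V/D)$. Jensen's inequality with weights $n_i/M$ now shows that, with conditional probability at least $1/16$,
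\begin{equation}\label{e:Z}
mZ\ge\frac{aM}{8\sqrt{1+V/D}}.
\end{equation}

Two distinct edges are both active with probability at most $q^2$, as one sees by conditioning on their common example if they have one. Thus $\E M\ge mq/4$ and $\E M^2\le mq+(mq)^2$. By Paley--Zygmund, $M\ge mq/8$ with probability at least $c$. The lemma follows because $V\le\min\{n,M\}$ and $M/\sqrt{1+\min\{n,M\}/D}$ increases with $M$.
\end{proof}

\begin{proof}[Proof of part (a)]
Take $D=d$, $a=\min\{1,\beta r\}$, $q=h/a\le1$, $I=[0,q/L]$ and $u=a\ind_I$. Consider a maximal $r/4$-separated subset of the ball of radius $3r/4$ about $0$, chosen to contain $0$. By volume it has at least $3^d$ points. Select $2^d$ nonzero points from it and label them $c_\theta$, $\theta\in\{\pm1\}^d$. Let
\[
\chi_\theta(w)=\frac r{512}\Big(1-\frac{64\|w-c_\theta\|^2}{r^2}\Big)_+^2.
\]
The sets $\{\chi_\theta>0\}$ are disjoint and lie in $\{r/8\le\|w\|\le r\}$. Any signed sum of these functions has a $(1/r)$-Lipschitz gradient of norm at most $1$. Moreover $\|\nabla\chi_\theta\|\ge1/64$ at distance $r/16$ from $c_\theta$. For any $\mu>0$, set
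\[
f_0(w;z,z')=-a\,\ind[(z,z')\text{ is active}]\ \xi_+\sum_\theta\theta_{k_+}\chi_\theta(w),\qquad\Omega(w)=\frac\mu2\|w\|^2.
\]
Assumption \ref{a1} holds since $a/r\le\beta$. Assumption \ref{a2} holds since $\E_{z'}o_{w,\tau}\le2\tau qa/r=2L\tau$. The sign $\xi_+$ has mean zero, so $F=\Omega$, $w^*=0$ and $\sigma_*=0$. The empirical risk is
\begin{equation}\label{e:bump}
F_E(w)=\frac\mu2\|w\|^2-\frac1m\sum_\theta\langle\theta,Y\rangle\chi_\theta(w).
\end{equation}
Choosing $\theta$ to be the signs of the $Y_k$ gives $\Dev_E(r)\ge Z/64$. Whenever $1/m\le h\le1$, Lemma \ref{l1} shows that, with probability at least $c$,
\begin{equation}\label{e:Zgen}
Z\ge c\,h\min\Big\{1,\sqrt{d/\min\{n,mh/a\}}\Big\}.
\end{equation}
If $d\le n$ and $d\le mh$, the right side equals $c\,\og(r)$.
\end{proof}

\begin{proof}[Proof of part (b)]
If $\beta=\infty$, replace it by a finite value large enough to leave $Q$ unchanged. Put
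\[
Q'=\min\{Q,\sqrt n\},\quad D=\max\{1,\lfloor Q'^2/2\rfloor\},\quad\epsilon=\frac r{2\sqrt D},\quad\psi(s)=\min\{1,\beta s_+\}.
\]
Then $D\le\min\{d-1,n\}$, so we can fix orthonormal vectors $e_0,\dots,e_D$. A positive example has feature $x=(\xi e_0+e_k)/2$ and a negative example has $x=0$. Let $\ell$ be the smoothed hinge with $\ell'=\psi-1$, and for different labels let
\[
f_0(w;z,z')=\ell(t_+-t_-+\langle w,x_+\rangle).
\]
Assumptions \ref{a1} and \ref{a3} are immediate. Given one example and all components of the other except its offset, the argument of $\ell$ has density at most $L$. Since $\int(\psi(s+\tau)-\psi(s-\tau))\,ds=2\tau$, Assumption \ref{a2} holds. With $\Omega(w)=\frac L2\|w-\E g_0/L\|^2$, the risk $F$ is strongly convex and $w^*=0$.

The function $u(s)=\psi(s+\epsilon)-\psi(s)$ is a trapezoid of height $a=\min\{1,\beta\epsilon\}$. It is at least $a/2$ on an interval $I\ni0$ of length $\epsilon/a$. Hence
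\[
q=\frac{L\epsilon}a=\frac h{\min\{2\sqrt D,\beta r\}}\le1.
\]
The denominator is at least $Q'$. It is at most $2Q'$, because $D\le Q'^2$ if $Q'\ge1$, while $Q'=\beta r$ if $Q'<1$. Since $mh\ge\max\{1,Q'\}^3$, we obtain $D/2\le mq\le mh/Q'$. Lemma \ref{l1}, with $aq=h/(2\sqrt D)$, gives
\[
Z\ge c\max\big\{h/\sqrt n,\sqrt{hQ'/m}\big\}
\]
with probability at least $c$. This is $c\,\ol(r)$, since $Q>\sqrt n$ implies $\sqrt{hQ/m}\le h/Q\le h/\sqrt n$.

For $A\subseteq[D]$, the point $w_A=2\epsilon\sum_{k\in A}e_k$ has norm at most $r$. The $e_0$ coordinate of $g_{w_A}-g_0$ has population mean zero and empirical mean $\frac1{2m}\sum_{k\in A}Y_k$. One of the choices $A=\{k:Y_k>0\}$ and $A=\{k:Y_k<0\}$ gives $\Dev_E(r)\ge Z/4$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}
For linear scores we must chain down to resolution $r/\sqrt n$. This calls for failure probabilities $e^{-K}$ with $K$ of order $n$. At that level the Bernstein inequality for $U$-statistics \cite{GLZ} gives nothing, because its term $K^2/n^2$ is constant. Lemma \ref{l4} of Appendix \ref{appB} confines the bad contribution to a few examples of large degree. We bound the degree of each such example at the last resolution where it was still typical.

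\begin{proof}
In case (a), put $\omega=\og(r)$, $d_0=d$, $\nu_l=d$ and $|v|_{z,z'}=\|v\|$. In case (b), put $\omega=\ol(r)$, $d_0=1$, $\nu_l=\min\{4^l,d\}$ and $|v|_{z,z'}=|\langle v,\phi(z,z')\rangle|$. In both cases $o_{w,\tau}(z,z')$ is the diameter of $\{g_v(z,z'):|v-w|_{z,z'}\le\tau\}$. Write $P_E$ for the average over the edges and $P^2$ for the expectation over a fresh pair.

First fix one radius with $h\ge d_0/m$. Then $n^{-5/2}\le h/\sqrt n\le\omega\le h$. Let $N=\lfloor\log_2(h/\omega)\rfloor$, so that $2^N\le\sqrt n$. For $0\le l\le N$, let
\[
\epsilon_l=2^{-l}r,\qquad p_l=10L\epsilon_l,\qquad a_l=\min\{2,6\beta\epsilon_l\}.
\]
Note that $\omega\le L\epsilon_N\le2\omega$.

\emph{Step 1: kernels along a chain.} Let $v_0=w^*$ and let $v_1,\dots,v_N\in\R^d$ be arbitrary. Define
\begin{align*}
\mathcal Z_l&=\{z:\E_{z'}\,o_{v_l,3\epsilon_l}(z,z')\le p_l\},&b_l(z,z')&=o_{v_l,3\epsilon_l}(z,z')\,\ind[z,z'\in\mathcal Z_l],\\
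H_l&=(g_{v_{l+1}}-g_{v_l})\,\ind[\|g_{v_{l+1}}-g_{v_l}\|\le b_l]\quad(l<N),&H_N&=b_N.
\end{align*}
These kernels are symmetric, $\|H_l\|\le b_l\le a_l$, and $\E_{z'}b_l(z,z')\le p_l$ for every $z$. Thus Lemma \ref{l4} applies at each level. Use it with $K_l=C_1\Lambda\nu_l$ for a large constant $C_1$, and denote its parameters by $\lambda_l$ and $B_l$. Call level $l$ \emph{good} if the conclusions \eqref{e:key} hold. Given $S$, this depends only on $v_l$ and $v_{l+1}$, or only on $v_N$ when $l=N$.

\emph{Step 2: a random chain has good levels.} Let $\eta=n^{-6}/12$ and $\sigma_l=\epsilon_l/(\sqrt{d_0}+\sqrt{2\log(1/\eta)})$. Given $w\in\W$ with $\|w-w^*\|\le r$, draw $v_l$ independently from $q_l=\mathcal N(w,\sigma_l^2I)$ for $1\le l\le N$. For $\pi=\mathcal N(w^*,s^2I)$ with $s\ge\sigma_l$, Gaussian integration gives
\[
\int\frac{q_l^2}\pi=\Big(\frac{s^2}{\sigma_l\sqrt{2s^2-\sigma_l^2}}\Big)^d\exp\Big(\frac{\|w-w^*\|^2}{2s^2-\sigma_l^2}\Big)\le\Big(\frac s{\sigma_l}\Big)^de^{r^2/s^2}.
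\]
For $s=r$ this is at most $e^{C\Lambda d}$. In case (b), for $s=\sigma_l$ it is at most $e^{C\Lambda4^l}$. So there are distributions $\pi_l$, not depending on $w$, with $\int q_l^2/\pi_l\le e^{C\Lambda\nu_l}$.

By Lemma \ref{l4}, Fubini's theorem and Markov's inequality, the following holds with probability at least $1-\delta/2$ over $S$. For every $l$, the chains that are not good at level $l$ have measure at most $14(N+1)e^{-K_l}/\delta$ under $\pi_1\otimes\dots\otimes\pi_N$. The kernel $b_0$ does not depend on the chain. By the last assertion of Lemma \ref{l4}, with probability at least $1-\delta/2$ no vertex is heavy at level $0$. Fix a sample with both properties.

Apply Cauchy--Schwarz in the at most two variables on which level $l$ depends. For every $w$ as above, the random chain fails to be good at level $l$ with probability at most
\[
\big(14(N+1)\delta^{-1}e^{-K_l+C\Lambda\nu_l}\big)^{1/2}\le\frac1{4(N+1)},
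\]
if $C_1$ is large enough. Hence all levels are good with probability at least $3/4$.

\emph{Step 3: the truncations rarely matter.} Call a pair \emph{close} if $|v_l-w|_{z,z'}\le\epsilon_l$ for all $l$. By Gaussian concentration, a fixed pair fails to be close with probability at most $N\eta$. On close pairs $o_{v_l,3\epsilon_l}\le o_{w,4\epsilon_l}$. Let $\varphi(z)$ be the $P$-measure of those $z'$ for which $(z,z')$ is not close. Assumption \ref{a2} gives
\[
\E_{z'}\,o_{v_l,3\epsilon_l}(z,z')\le8L\epsilon_l+2\varphi(z).
\]
So $z$ lies in every $\mathcal Z_l$ unless $\varphi(z)>L\epsilon_N$, an event of probability at most $N\eta/(L\epsilon_N)$.

Call a pair \emph{regular} if it is close and both members lie in every $\mathcal Z_l$. A fixed pair is irregular with probability at most $N\eta(1+2n^{5/2})\le n^{-3}/4$. With probability at least $3/4$ all edges are therefore regular. With probability at least $3/4$ the irregular pairs have $P^2$-measure at most $n^{-3}$. Together with Step 2, this shows that some chain has both properties and is good at all levels. Fix such a chain for $w$.

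On a regular pair, $|v_{l+1}-v_l|_{z,z'}+3\epsilon_{l+1}\le3\epsilon_l$. It follows that $b_{l+1}\le b_l$ and $H_l=g_{v_{l+1}}-g_{v_l}$ for $l<N$, and that $\|g_w-g_{v_N}\|\le b_N$. Thus $g_w-g_{w^*}-\sum_{l<N}H_l$ has norm at most $b_N$ on regular pairs, and at most $2N+2$ everywhere. Consequently
\begin{equation}\label{e:chain}
\|(P_E-P^2)(g_w-g_{w^*})\|\le\sum_{l=0}^N\|(P_E-P^2)H_l\|+2p_N+(2N+2)n^{-3}.
\end{equation}
The last two terms are at most $C\omega$.

\emph{Step 4: heavy vertices.} Let $R_j^{(l)}$ be the weighted degree of vertex $j$ at level $l$, as defined in Lemma \ref{l4}, and let $J_l$ count the heavy vertices at that level. All edges are regular, so $R_j^{(l)}$ is nonincreasing in $l$. If $j$ is first heavy at level $l_j$, then $l_j\ge1$, and for all $l\ge l_j$,
\[
R_j^{(l)}\le R_j^{(l_j-1)}\le\lambda_{l_j-1}\le2\lambda_{l_j}.
\]
Summing over vertices and levels gives
\[
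\sum_l\sum_{j\text{ heavy at }l}R_j^{(l)}\le2(N+1)\sum_l\lambda_lJ_l\le8(N+1)\sum_lB_l.
\]
By \eqref{e:key}, the sum in \eqref{e:chain} is at most $C\Lambda^2\max_lB_l/m$.

\emph{Step 5: the size of $B_l$.} We have $B_l/m=\sqrt{U_l}+U_l/p_l$, where balance gives
\[
U_l=\frac{p_l\lambda_lK_l}m\le C\Lambda^2\Big(\frac{p_l^2\nu_l}n+\frac{p_la_l\nu_l}m\Big).
\]
We claim that the bracket is at most $C\omega^2$. In case (a) this follows from $p_l\le10h$ and $a_l\le6\min\{1,\beta r\}$. In case (b), we have $p_l^2\nu_l\le100h^2$ and
\[
2^{-l}a_l\nu_l\le6\min\{\beta r,\sqrt d,2^N\}\le6Q.
\]
For the last inequality, note that $2^N\le h/\omega\le\sqrt{mh/Q}$, which equals $Q$ when $Q=(mh)^{1/3}$. This proves the claim. Since $p_l\ge\omega$, we get $B_l/m\le C\Lambda^2\omega$. The event for $S$ did not depend on $w$, so $\Dev_E(r)\le C\Lambda^4\omega$ with probability at least $1-\delta$.

Finally, apply this to the radii $2^id_0/(Lm)$, $i\ge0$, up to the first one with $Lr\ge\sqrt n$. There are $\mathcal O(\log n)$ of them, so a union bound changes $\Lambda$ by a constant factor. Both rates increase with $r$ and at most double when $r$ doubles, which covers the intermediate radii. For $Lr\ge\sqrt n$ we have $\Dev_E(r)\le4\le4\omega$.
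\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
Give each example a second, independent offset $\tilde t$. Repeat the constructions of Section \ref{p1} with the parameters for $m=n$, replacing $t_+-t_-$ by $t_+-\tilde t_+$. The law of the loss on one random pair is unchanged, so the weakened assumption holds.

Let $n_-$ count the negative examples. On the complete design each $n_i$ is now either $0$ or $n_-$, so $M=n_-V$. With probability at least $1/2$, the first $\lceil n/2\rceil$ examples include at least $n/4$ negatives. Independently, the number of remaining examples with $y=1$ and $t-\tilde t\in I$ is binomial with mean at least $nq/12\ge1/24$. Thus $n_-\ge n/4$ and $V\ge cnq$ with probability at least $c$. The proof of \eqref{e:Z} is unchanged, and with $\binom n2$ edges it gives
\[
Z\ge\frac{c\,aV}{n\sqrt{1+V/D}}\ge c\,aq\min\{1,\sqrt{D/(nq)}\}.
\]
This is the conclusion of Lemma \ref{l1} with $m=n$. The rest of both proofs applies as written.
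\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Work on the event of Theorem \ref{t2}, and take $r=\max\{\|w-w^*\|,d_0/(Lm)\}$ with $d_0$ as in Section \ref{p2}. We have
\[
\og(r)\le\mu r\,\kappa\sqrt{d/n}+(\mu r)^{1/2}(\kappa d/m)^{1/2},\qquad
\ol(r)\le\mu r\,\kappa/\sqrt n+(\mu r)^{2/3}(\kappa^2/m)^{1/3}.
\]
After multiplication by $C\Lambda^4$, the first term is at most $\mu r/4$ by the condition on $n$. The second is at most $\mu r/4+C\rho$ by Young's inequality. Since $\mu d_0/(Lm)\le\rho$, Assumption \ref{a4} gives $\Dev_E(r)\le\frac12\|\nabla F(w)\|+C\rho$. Substitute this into
\[
\|\nabla F(w)\|\le\|\nabla F_E(w)\|+\|\nabla F_E(w^*)\|+\Dev_E(r)
\]
and rearrange.
\end{proof}

\subsection{Proof of Theorem \ref{t5}}\label{p5}
We use a further construction with parameters $D\ge1$ and $0<\epsilon\le1/L$. Let $z=(y,t,k)$ be uniform on $\{\pm1\}\times[0,2/L]\times[D]$, and write $w=(w_0,\dots,w_D)$. Let $\ell$ vanish on $(-\infty,0]$, with $\ell'(s)=\min\{1,8s_+/\epsilon\}$. Put
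\[
f_0(w;z,z')=\ind[y\ne y']\ \ell\big((w_0+w_{k_+})/2-|t-t'|\big).
\]
This loss is convex and nonnegative, and it vanishes at $w=0$. Assumptions \ref{a1}--\ref{a3} hold with $\beta=8/\epsilon$, because $|t-t'|$ has conditional density at most $L$. Call group $k$ \emph{hidden} if no edge $\{i,j\}$ has $k_i=k$ and $|t_i-t_j|\le\epsilon$.

\begin{lemma}\label{l2}
Suppose $\min\{n,2mL\epsilon\}\le D/16$. With probability at least $7/8$, every $w$ with $|w_0|\le\epsilon/2$ and $w_k=\epsilon$ for all hidden $k$ satisfies $\langle e_0,P^2g_w\rangle\ge L\epsilon/128$.
\end{lemma}
\begin{proof}
The expected number of groups that are not hidden is at most $\min\{n,2mL\epsilon\}$. So with probability at least $7/8$, at least half of the groups are hidden. A fresh pair then has different labels, a hidden $k_+$ and $|t-t'|\le\epsilon/8$ with probability at least $\frac14\cdot\frac{L\epsilon}{16}$. On such a pair the argument of $\ell$ is at least $\epsilon/8$, so $\langle e_0,g_w\rangle=1/2$. On all other pairs this coordinate is nonnegative.
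\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Take $\Omega(w)=\frac\mu2\|w\|^2$. Then $F$ is $\mu$-strongly convex, $w^*=0$ and $\sigma_*=0$. Let $D=\lfloor(\kappa/512)^2\rfloor$. Choose $L\epsilon=1$ if $n\le D/16$, and $L\epsilon=\min\{1,D/(32m)\}$ otherwise. At $w=\epsilon\sum_{k\text{ hidden}}e_k$, the gradient of $f_0$ vanishes on every edge. Hence $\|\nabla F_E(w)\|\le\mu\epsilon\sqrt D\le L\epsilon/512$. Since $w_0=0$, Lemma \ref{l2} gives $\|\nabla F(w)\|\ge L\epsilon/128$. Thus $\|\nabla F(w)\|-2\|\nabla F_E(w)\|\ge L\epsilon/256$.
\end{proof}

\subsection{Proof of Theorem \ref{t6}}
\begin{proof}
(a) Use the instance \eqref{e:bump}. Outside the sets $\{\chi_\theta>0\}$ we have $F_E\ge0$, while $\min_\theta F_E(c_\theta)\le\mu r^2/2-Zr/512$. Therefore
\begin{equation}\label{e:erm}
Z>256\mu r\quad\Longrightarrow\quad r/8\le\|\hat w\|\le r\ \text{ for every minimizer }\hat w.
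\end{equation}
Take $\mu$ to be a small constant multiple of $\og(r)/r$. By \eqref{e:Zgen}, the premise holds with probability at least $c$. Then $\|\nabla F(\hat w)\|=\mu\|\hat w\|\ge c\,\og(r)$.

(b) Use the loss of Section \ref{p5} with $D=\lceil16\min\{n,(mh)^{2/3}\}\rceil$ and $\epsilon=r/(2\sqrt D)$. The condition of Lemma \ref{l2} holds, because $2mL\epsilon=mh/\sqrt D$. For $0<\zeta\le L/(1024D)$, let
\[
\Omega(w)=\zeta\Big(4Dw_0^2+\sum_{k=1}^D(w_k-\epsilon)^2\Big).
\]
Both $F$ and $F_E$ are strongly convex, dominate $\Omega$, and equal $\zeta D\epsilon^2$ at $0$. So both minimizers satisfy $|w_0|\le\epsilon/2$ and lie within $r/2$ of $(0,\epsilon,\dots,\epsilon)$. In particular $\|\hat w-w^*\|\le r$.

Let $k$ be hidden. Given $\hat w_0$, the choice $w_k=\epsilon$ makes every term of $F_E$ that involves $w_k$ vanish, so $\hat w_k=\epsilon$. By Lemma \ref{l2}, with probability at least $7/8$,
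\[
\langle e_0,\nabla F(\hat w)\rangle\ge\frac{L\epsilon}{128}-4\zeta D\epsilon\ge\frac h{512\sqrt D}\ge c\max\{h/\sqrt n,(h^2/m)^{1/3}\}.
\]
Finally, $f$ is nonnegative and $(\beta+8\zeta D)$-smooth. Hence $\sigma_*^2\le2(\beta+8\zeta D)F(w^*)$, which tends to zero with $\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{t7}}
\begin{proof}
Part (a) follows from \eqref{e:pl} and the first inequality in Assumption \ref{a4}.

For part (b), use the instance \eqref{e:bump} with $1/m\le h\le1$ and $\beta=1/r$, so that $a=1$. We have $\mu r=h/\kappa$. By \eqref{e:Zgen}, there is an absolute constant $c_0$ such that the premise of \eqref{e:erm} holds with probability at least $c$ whenever $\kappa\ge C$ and $\min\{n,mh\}\le c_0\kappa^2d$. In that event,
\[
F(\hat w)-F(w^*)\ge\frac{\mu r^2}{128}=\frac{h^2}{128\mu\kappa^2}.
\]
Take $h=1$ if $n\le c_0\kappa^2d$, and $h=\min\{1,c_0\kappa^2d/m\}$ otherwise. In both cases $h\ge1/m$ when $C$ is large enough.
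\end{proof}

\section{Conclusion}\label{sec:con}
We determined the order of the localized gradient error in pairwise learning with bounded gradients, up to logarithms. The estimate of \cite{LL} is sharp when only uniform smoothness is known. In terms of anchored smoothness it can be improved by polynomial factors, and the full improvement is false for disjoint pairs. Our lower bounds concern uniform convergence and ERM, and do not constrain all algorithms. The exact logarithmic factors remain open, as does an extension of the upper bounds to the unbounded gradients allowed in \cite{LL}.

\appendices
\section{Comparison with Earlier Bounds}
Table \ref{tab} lists the order of $\Dev_E(r)$ without logarithms. The first two rows are upper bounds. The other rows are attained, in the ranges of Theorem \ref{t1}.
\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
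\hline
Reference&Losses&Pairs&Order\\\hline
\cite{LL}&general&all or disjoint&$\beta\max\{r,1/n\}\sqrt{d/n}$\\
\cite{FSS} with \cite{Hoe}&linear scores&all or disjoint&$(1+\beta r)/\sqrt n$\\\hline
This work&general&disjoint&$\sqrt{dLr\min\{1,\beta r\}/n}$\\
&general&all&$Lr\sqrt{d/n}+\sqrt{dLr\min\{1,\beta r\}}/n$\\
&linear scores, worst $d,\beta$&disjoint&$(L^2r^2/n)^{1/3}$\\
&linear scores, worst $d,\beta$&all&$Lr/\sqrt n+(Lr/n)^{2/3}$\\\hline
\end{tabular}
\caption{Bounds on the localized gradient error.}\label{tab}
\end{table}

\section{Concentration Inequalities for Section \ref{p2}}\label{appB}
We use the Bernstein form of Theorem 3.4 in \cite{Pin}. Below, $\E_{j-1}$ denotes conditional expectation given the past.
\begin{lemma}[\cite{Pin}]\label{l3}
Let $\xi_1,\dots,\xi_n$ be martingale differences in a Euclidean space, with $\|\xi_j\|\le A$ and $\sum_j\E_{j-1}\|\xi_j\|^2\le V$ almost surely. For $K>0$, with probability at least $1-2e^{-K}$, we have $\|\sum_j\xi_j\|\le\sqrt{2VK}+2AK/3$.
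\end{lemma}

\begin{lemma}\label{l4}
Let $E$ have $m$ edges and maximum degree $\Delta$. Let $H$ be a symmetric kernel with values in a Euclidean space, and let $b$ be a symmetric real kernel. Suppose that $\|H\|\le b\le a$ and $\E_{z'}b(z,z')\le p$ for every $z$, where $a,p>0$. For $K\ge1$, put
\[
R_j=\sum_{i<j,\ \{i,j\}\in E}b(z_i,z_j),\qquad\lambda=4\Delta p+2a\Lambda,\qquad B=\sqrt{mp\lambda K}+\lambda K.
\]
Call $j$ \emph{heavy} if $R_j>\lambda$, and let $J$ count the heavy vertices. With probability at least $1-7e^{-K}$,
\begin{equation}\label{e:key}
m\|(P_E-P^2)H\|\le6B+\sum_{j\text{ heavy}}R_j\qquad\text{and}\qquad\lambda J\le4B.
\end{equation}
Moreover, $\Pr(J>0)\le ne^{-2\Lambda}\le\delta/2$.
\end{lemma}
\begin{proof}
Reveal $z_1,\dots,z_n$ in order. Put $d_j(z)=\sum_{i<j,\{i,j\}\in E}b(z_i,z)$, so that $R_j=d_j(z_j)$ and $\sum_j\E_{j-1}R_j\le mp$. For fixed $z$, we have $\E e^{b(z_i,z)/a}\le1+(e-1)p/a\le e^{2p/a}$. Hence
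\begin{equation}\label{e:deg}
\Pr\big(d_j(z)>2\Delta p+as\big)\le e^{-s}\qquad(s\ge0).
\end{equation}
Taking $s=2\Lambda$ and conditioning on $z_j$ proves the last assertion.

Next consider
\[
\Psi=\sum_j\int\big(d_j(z)-\lambda/2\big)_+\,dP(z).
\]
Integrating \eqref{e:deg} gives $\E\Psi\le nae^{-\Lambda}\le\lambda$. Replacing $z_i$ by $z_i'$ changes each affected integrand by an amount between $-b(z_i,z)$ and $b(z_i',z)$. It therefore changes $\Psi$ by at most $p\deg(i)$. Since $\sum_i\deg(i)^2\le2m\Delta$, McDiarmid's inequality gives $\Psi\le\lambda+p\sqrt{m\Delta K}\le B$ with probability at least $1-e^{-K}$. As $s\ind[s>\lambda]\le2(s-\lambda/2)_+$, on this event
\begin{equation}\label{e:comp}
\sum_j\E_{j-1}\big[R_j\ind[R_j>\lambda]\big]\le2\Psi\le2B.
\end{equation}

Suppose that an adapted sequence satisfies $\|T_j\|\le\lambda$ and $\sum_j\E_{j-1}\|T_j\|\le mp$. Lemma \ref{l3}, with $A=2\lambda$ and $V=\lambda mp$, gives $\|\sum_j(T_j-\E_{j-1}T_j)\|\le2B$ with probability at least $1-2e^{-K}$. Let $X_j=\sum_{i<j,\{i,j\}\in E}H(z_i,z_j)$, and let $\deg^+(j)$ count the neighbors of $j$ with a larger index. The three sequences
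\[
T_j^{(1)}=X_j\ind[R_j\le\lambda],\qquad T_j^{(2)}=\deg^+(j)\,\E_{z'}H(z_j,z'),\qquad T_j^{(3)}=\lambda\ind[R_j>\lambda]
\]
all satisfy these conditions. The bound for $T^{(3)}$ and \eqref{e:comp} give $\lambda J\le4B$. Since $\sum_j\E_{j-1}X_j=\sum_jT_j^{(2)}$ and $\sum_j\E_{j-1}T_j^{(2)}=mP^2H$, we have
\[
m(P_E-P^2)H=\sum_{s=1}^2\sum_j\big(T_j^{(s)}-\E_{j-1}T_j^{(s)}\big)+\sum_{j\text{ heavy}}X_j-\sum_j\E_{j-1}\big[X_j\ind[R_j>\lambda]\big].
\]
The first term has norm at most $4B$. Because $\|X_j\|\le R_j$, the second has norm at most $\sum_{j\text{ heavy}}R_j$, and the third has norm at most $2B$ by \eqref{e:comp}. The failure probabilities sum to $7e^{-K}$.
\end{proof}

\end{document}
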